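\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=red]{hyperref}

\newcommand{\f}{\varphi}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cf}{\mathrm{cf}}
\newcommand{\Pl}{\mathit{Pl}}
\newcommand{\init}{\mathit{Supp}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{The Depth Needed to Approximate Logic and Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Depth-bounded Belief functions approximate probability by letting an agent nest at most $k$ case distinctions. We determine how large $k$ must be in the worst case, when the cases may be arbitrary sentences of any length. First, every classical inference with $s$ subsentences can be carried out at depth $\log_2 s+O(1)$. This is optimal, and case distinctions on subsentences alone need depth linear in $s$. Second, consider assessments of $n$ sentences with $s$ subsentences, where $s$ exceeds a constant multiple of $n$. The depth of scrutiny which guarantees that a fraction $c$ of the assessment is a probability is $\max\{\log_2 s,\,nZ(c)\}\pm O(\log n)$, where $Z$ is the capacity of the Z-channel. Third, for fixed $k$, one linear program of polynomial size gives sound probability bounds at least as tight as those of every forest of depth $k$, whether or not it is uniform or analytic. The running time is doubly exponential in $k$, as it must be under the Exponential Time Hypothesis.
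\end{abstract}

\maketitle

\section{Introduction and motivation}

An agent whose degrees of belief are not probabilities can be made to lose money for sure. If her inferential abilities are limited, however, she may be unable to see the loss. It is then natural to ask how much reasoning would reveal her mistake, and how far from probability she can be if a given amount of reasoning reveals none.

Baldi and Hosni \cite{BH22} provide a setting in which these questions become precise. It builds on the Depth-bounded Boolean logics of \cite{DFG13,DA15} and on the Belief functions of \cite{BH20}. The agent has a stock of immediate inferences, such as disjunctive syllogism, which make up the relation $\vdash_0$. She may also pick a sentence, which we call a \emph{hypothesis}, and examine separately the case in which it holds and the case in which it fails. Nesting $k$ such steps gives a tree of depth $k$. A distribution of mass on its leaves determines a belief $B(\f)$, the mass of the leaves at which $\f$ is immediate, and a plausibility $\Pl(\f)=1-B(\neg\f)$. We can say that the tree reveals a mistake if no distribution places the agent's numbers between $B$ and $\Pl$.

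\begin{example}\label{ex:two}
Ada is certain of a sentence with $s$ subsentences which is in fact a contradiction.

Ben is about to draw one ball from each of $N$ urns, where $N$ is a multiple of $5$. He is certain that at least two fifths of the balls drawn will be red. Yet for each urn his degree of belief in a red draw is $1/5$.

Recognising mistakes like Ada's is coNP-hard, whereas Ben has merely miscounted. Depth ranks them the other way round. Ada's mistake is always revealed at depth $\lceil\log_2 s\rceil+3$. Ben's cannot be revealed below depth $N\log_2(5/4)-\log_2(N+1)$, which is roughly $0.32N$, whatever hypotheses are used.
\end{example}

Two matters are left unsettled in \cite{BH22}. The first, which is proposed there for future work, is to find the depth that is adequate for a reasoning problem. The convergence theorem of that paper branches on every propositional variable. The second concerns the choice of hypotheses. The definition of a tree allows any sentence, but tractability is obtained only for \emph{analytic} forests, whose hypotheses are subsentences of the input, and only if they are \emph{uniform}, i.e.\ all their trees use the same hypotheses. The situation for the underlying logics is similar: tractability is proved by confining hypotheses to a ``virtual space'' of polynomial size \cite{DFG13,DA15}. Without such a restriction there are infinitely many trees of depth one, so exhaustive search is not even finite.

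We take up both matters for trees with arbitrary hypotheses. It turns out that depth is spent on two separate things. One is verifying that a list of cases is exhaustive, and this costs only the logarithm of the size of the problem. The other is telling the cases apart, and this costs the logarithm of their number. Ada's mistake needs a single case, while Ben's needs exponentially many. It also turns out that arbitrary hypotheses can always be traded for subsentences, at a cost which depends on $k$ alone. This is what makes each level tractable without restrictions.

Our methods have several precedents. The closest to the logical part is the game of Pudl\'ak and Buss \cite{PB95}, in which arbitrary sentences are queried until the answers directly violate a truth table. The number of rounds needed is proportional to the logarithm of the number of steps in a Frege proof, so a logarithmic bound for their game would imply $\mathrm{NP}=\mathrm{coNP}$. We borrow their binary search and combine it with variable elimination in the style of \cite{DP60}. The new point is that the bound does hold, unconditionally, once the answers are closed under $\vdash_0$. Our elimination of hypotheses uses a pure literal argument of the kind familiar from minimally unsatisfiable formulas \cite{AL86}.

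On the probabilistic side, the function $Z$ is the capacity of the Z-channel \cite{Go80}. The same quantity governs the covering families of Esmer et al.\ \cite{EKMNS22,EKMNS23}, and our Lemma~\ref{lem:cover} is a version of their result with subsets in place of supersets. The linear program we use is of the type introduced by Sherali and Adams \cite{SA90}. Dragonevskiy \cite{Dr26} relates such relaxations to Dutch books on a bounded number of sentences. Our books may involve any number of sentences, and what is bounded is the case analysis which exhibits the loss.

\subsection{Plan of the paper and summary of contributions}
Section~\ref{sec:logic} deals with logic. Theorem~\ref{thm:log} shows that depth $\lceil\log_2 s\rceil+3$ suffices for every classical inference with $s$ subsentences. The hypotheses it uses may be exponentially long. Theorem~\ref{thm:elim} shows that whatever is inferred at depth $k$ with arbitrary hypotheses is inferred at depth $2^k-1$ with subsentences. By Proposition~\ref{prop:tight}, the first bound is optimal up to an additive constant and the second up to a constant factor.

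Section~\ref{sec:prob} deals with probability. Corollary~\ref{cor:instance} identifies, up to logarithmic terms, the depth at which any given incoherence is revealed. Theorem~\ref{thm:rate}, our main result on probability, determines the worst-case depth at which a prescribed degree of coherence is enforced. Corollary~\ref{cor:inference} does the same for inference from uncertain but jointly consistent premises.

Section~\ref{sec:complex} deals with computation. Theorem~\ref{thm:lp} gives a procedure, polynomial for fixed $k$, which does at least as well as all forests of depth $k$. It is sound for the probabilities concentrated on the agent's initial information. Theorem~\ref{thm:eth} gives a conditional lower bound on its dependence on $k$. Section~\ref{sec:conclusion} lists what remains open.

\section{Bounded trees and arbitrary hypotheses}\label{sec:logic}

Sentences are built from countably many variables and $\bot$ by means of $\neg,\wedge,\vee$. We write $S(\Gamma)$ for the set of subsentences of members of $\Gamma$, so that repeated subsentences are counted once. A set $E$ is \emph{closed} if $S(E)=E$. Valuations and $\vdash$ are classical, and logarithms are to base $2$. We put $\sigma^1=\sigma$ and $\sigma^0=\neg\sigma$.

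As in \cite{DFG13,BH22}, $\Gamma\vdash_0\f$ means that $\f$ is obtained from $\Gamma$ by the rules of Table~\ref{tab:rules}. In that case we say that $\Gamma$ \emph{derives} $\f$. A set is \emph{$0$-consistent} if it does not derive $\bot$. The rules are classically sound.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
$\sigma=\f\wedge\psi$ & $\sigma=\f\vee\psi$ & $\neg$ and $\bot$\\
\hline
$\f,\psi\,/\,\sigma$ & $\neg\f,\neg\psi\,/\,\neg\sigma$ & $\f\,/\,\neg\neg\f$\\
$\neg\f\,/\,\neg\sigma\qquad\neg\psi\,/\,\neg\sigma$ & $\f\,/\,\sigma\qquad\psi\,/\,\sigma$ & $\neg\neg\f\,/\,\f$\\
$\sigma\,/\,\f\qquad\sigma\,/\,\psi$ & $\neg\sigma\,/\,\neg\f\qquad\neg\sigma\,/\,\neg\psi$ & $\f,\neg\f\,/\,\bot$\\
$\neg\sigma,\f\,/\,\neg\psi\qquad\neg\sigma,\psi\,/\,\neg\f$ & $\sigma,\neg\f\,/\,\psi\qquad\sigma,\neg\psi\,/\,\f$ & $\bot\,/\,\f$\\
\hline
\end{tabular}
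\medskip
\caption{The rules of $\vdash_0$, written as premises\,/\,conclusion.}
\label{tab:rules}
\end{table}

We need the subsentence property of $\vdash_0$, which is due to \cite{DFG13}, in the following form. A \emph{signed sentence} is a pair $(\sigma,b)$ with $b\in\{0,1\}$. As a premise or conclusion it stands for $\sigma^b$. If $\sigma$ is a conjunction or a disjunction, the \emph{rules of $\sigma$} are the seven rules in its column, with each displayed negation read as the sign $0$. If $\sigma=\neg\f$, they lead from $(\f,b)$ to $(\sigma,1-b)$ and back. For closed $E$, let $\cl_E(X)$ be the closure of a set $X$ of signed sentences under the rules of the members of $E$. A set \emph{clashes} if it contains $(\bot,1)$, or some sentence with both signs.

\begin{lemma}\label{lem:closure}
Let $X$ be a set of signed sentences from a closed set $E$. Then $X$ is $0$-consistent if and only if $\cl_E(X)$ does not clash. In that case, for $\sigma\in E$, we have $X\vdash_0\sigma^b$ if and only if $(\sigma,b)\in\cl_E(X)$.
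\end{lemma}
\begin{proof}
Every member of $\cl_E(X)$ is derivable from $X$, so a clash yields $\bot$. If there is no clash, $\cl_E(X)$ is a partial function $\nu$ from $E$ to $\{0,1\}$. Extend it to compound sentences outside $E$ by the strong Kleene tables, and leave it undefined on atomic sentences outside $E$. Then $\nu(\neg\f)=b$ if and only if $\nu(\f)=1-b$, for every $\f$. The rules of each $\sigma$ are respected by $\nu$, by closure if $\sigma\in E$ and by the tables otherwise. So the sentences of value $1$ include $X$, exclude $\bot$ and are closed under Table~\ref{tab:rules}. Hence everything derivable from $X$ has value $1$.
\end{proof}

\begin{definition}\label{def:tree}
A \emph{tree rooted in} a finite set $\Gamma$ is a finite binary tree whose nodes carry sets of sentences. The root carries $\Gamma$. Each internal node $\alpha$ has a \emph{hypothesis} $\beta$, which may be any sentence, and its children carry $\alpha\cup\{\beta\}$ and $\alpha\cup\{\neg\beta\}$. We write
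\begin{itemize}
\item $\Gamma\vdash^*_k\f$ if there is a tree of depth at most $k$ rooted in $\Gamma$ all of whose leaves derive $\f$;
\item $\Gamma\vdash_k\f$ if there is such a tree with all hypotheses in $S(\Gamma\cup\{\f\})$.
\end{itemize}
\end{definition}

These are the trees of \cite[Definition 1]{BH22}, with sets in place of conjunctions, and $\vdash_k$ is the $k$-depth logic used there. A valuation which satisfies the root satisfies exactly one leaf, and that leaf is $0$-consistent.

Our first result rests on the fact that one case distinction can serve exponentially many inferences at once.

\begin{theorem}\label{thm:log}
Let $S$ be a closed set of $s$ sentences and $\Delta$ a classically inconsistent set of signed sentences from $S$. Then $\Delta\vdash^*_{\lceil\log s\rceil+2}\bot$. Consequently, if $\Gamma\vdash\f$ and $s=|S(\Gamma\cup\{\f\})|$, then
\[\Gamma\vdash^*_{\lceil\log s\rceil+3}\f .\]
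\end{theorem}
\begin{proof}
List $S$ as $\sigma_1,\dots,\sigma_s$, each sentence after its proper subsentences. For $0\le i\le s$ let $V_i\subseteq\{0,1\}^i$ be the set of strings $v(\sigma_1)\cdots v(\sigma_i)$, where $v$ ranges over valuations. Let $\gamma$ be the sentence for which some fixed member of $\Delta$ stands. Define
\[C_\emptyset=\gamma,\qquad C_{eb}=C_e\wedge\sigma_i^b\quad\text{for } e\in\{0,1\}^{i-1},\qquad G_i=\bigwedge_{e\in V_i}\neg C_e .\]
The rules for $\neg$ and $\wedge$ give
\begin{align}
\sigma_j^b&\vdash_0\neg C_e &&\text{if } j\le|e| \text{ and } e_j\ne b,\label{eq:disagree}\\
\neg C_{eb},\ \sigma_i^b&\vdash_0\neg C_e &&\text{if } |e|=i-1.\label{eq:strip}
\end{align}
Since $\Delta$ is inconsistent, each $e\in V_s$ disagrees with a member of $\Delta$. So $\Delta\vdash_0G_s$ by \eqref{eq:disagree}. Also $\Delta\vdash_0\neg G_0$, because $G_0=\neg\gamma$.

We claim that $G_i\vdash^*_2G_{i-1}$ for $1\le i\le s$. It suffices to derive $\neg C_e$ at every leaf, for every $e\in V_{i-1}$. There are three cases.
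\begin{itemize}
\item If $\sigma_i$ is a variable, branch on it. It occurs in no earlier sentence, so both $e0$ and $e1$ are in $V_i$. Thus \eqref{eq:strip} applies at both leaves.
\item If $\sigma_i=\bot$, branch on it. One leaf derives everything. At the other \eqref{eq:strip} applies, because $e0\in V_i$.
\item If $\sigma_i$ is compound, branch on its one or two immediate subsentences. Each leaf gives them values and derives $\sigma_i^b$, where $b$ is read off the truth table. If $e$ disagrees with one of these values, use \eqref{eq:disagree}. Otherwise $eb\in V_i$, and we use \eqref{eq:strip}.
\end{itemize}

Now search the sequence $G_0,\dots,G_s$ by bisection. We keep at each node indices $i<j$ such that the node derives $\neg G_i$ and $G_j$, starting with $0$ and $s$. While $j>i+1$, branch on $G_{\lfloor(i+j)/2\rfloor}$ and update the appropriate index. After at most $\lceil\log s\rceil$ steps $j=i+1$. By the claim, two more steps give leaves which derive both $G_i$ and $\neg G_i$.

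For the last assertion, branch on $\f$ and refute $\Gamma\cup\{\neg\f\}$ below the negative child.
\end{proof}

\begin{remark}\label{rem:long}
The sentences $G_i$ may be exponentially long. A tree of depth $O(\log s)$ with hypotheses of polynomial length can be checked in polynomial time, by Lemma~\ref{lem:closure}. So such trees cannot exist for all tautologies unless $\mathrm{NP}=\mathrm{coNP}$.
\end{remark}

One might now suspect that long hypotheses give unlimited power even at a fixed depth. The next result shows that they do not. Its bound is independent both of the input and of the length of the hypotheses.

\begin{theorem}\label{thm:elim}
Let $S$ be finite and closed, and let $T$ be a tree with $K$ leaves rooted in a set $\Delta$ of signed sentences from $S$. There is a tree $T'$ rooted in $\Delta$, of depth at most $K-1$ and with all hypotheses in $S$, with the following property. For every $0$-consistent leaf $\alpha'$ of $T'$ there is a $0$-consistent leaf $\alpha$ of $T$ such that
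\begin{equation}\label{eq:refine}
\alpha\vdash_0\sigma^b\ \text{ implies }\ \alpha'\vdash_0\sigma^b\qquad\text{for all }\sigma\in S,\ b\in\{0,1\}.
\end{equation}
In particular, $\Gamma\vdash^*_k\f$ implies $\Gamma\vdash_{2^k-1}\f$.
\end{theorem}
\begin{proof}
Let $E\supseteq S$ be a finite closed set containing the hypotheses of $T$. A \emph{pseudo-valuation} is an arbitrary map $f\colon S\to\{0,1\}$, which need not respect any truth table. We extend it to $E\setminus S$ by giving atomic sentences the value $0$ and evaluating compound ones by the classical tables. Following the values it gives to the hypotheses, $f$ \emph{reaches} exactly one leaf of $T$.

We build $T'$ from the root down. At a node $\alpha'$ let $X=\cl_S(\alpha')$. If $X$ clashes, $\alpha'$ is not $0$-consistent and we make it a leaf. Otherwise, for each leaf $\alpha$ of $T$, let $U_\alpha$ be the set of pseudo-valuations which agree with $X$ and reach $\alpha$. Call $\alpha$ \emph{alive} if $U_\alpha\ne\emptyset$. At least one leaf is alive. For alive $\alpha$ put
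\[W_\alpha=\{(\sigma,b)\mid\sigma\in E\text{ and }f(\sigma)=b\text{ for all }f\in U_\alpha\},\]
and let $Y_\alpha\supseteq X$ be the part of $W_\alpha$ with $\sigma\in S$.

\emph{Case 1: $Y_\alpha=X$ for some alive $\alpha$.} The set $W_\alpha$ contains $\Delta$ and the signed hypotheses leading to $\alpha$. It is closed under the rules of members of $E\setminus S$, because every $f$ obeys the truth tables at those sentences. It is closed under the rules of members of $S$, because these involve only sentences of $S$ and $Y_\alpha=X$. It does not clash, since $U_\alpha$ is nonempty and $X$ does not clash. Hence $\cl_E(\alpha)\subseteq W_\alpha$. By Lemma~\ref{lem:closure}, $\alpha$ is $0$-consistent and \eqref{eq:refine} holds. We make $\alpha'$ a leaf.

\emph{Case 2: for every alive $\alpha$ we can choose $y_\alpha\in Y_\alpha\setminus X$.} The set $X$ gives no value to the sentence of $y_\alpha$. Suppose no sentence was chosen with both signs. Then some pseudo-valuation agrees with $X$ and disagrees with every $y_\alpha$. It belongs to some $U_\alpha$, which contradicts $y_\alpha\in W_\alpha$. So there are $\sigma\in S$ and two alive leaves whose choices are $(\sigma,0)$ and $(\sigma,1)$. We branch on $\sigma$. At each child one of these two leaves is no longer alive.

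As we go down $T'$ the set $X$ grows, so no leaf comes back to life. An internal node at depth $j$ therefore has at most $K-j$ alive leaves, and it has at least two. Thus $T'$ has depth at most $K-1$. For the last assertion take $S=S(\Gamma\cup\{\f\})$, and recall that a leaf which derives $\bot$ derives $\f$.
\end{proof}

The two theorems show each other to be sharp. To see this we use the following result of Ben-Sasson and Wigderson \cite{BW01}, obtained from Tseitin formulas on $3$-regular expanders. For all large $m$ there is an unsatisfiable set of $O(m)$ clauses, each with at most three literals, every resolution refutation of which contains a clause with $\Omega(m)$ literals. Weakening is allowed in refutations, and the size of their largest clause is called their \emph{width}.

\begin{proposition}\label{prop:tight}
There is $\eta>0$ such that for all large $s$ there is an inconsistent set $\Gamma_s$, whose conjunction $\psi_s$ has at most $s$ subsentences, for which the following hold.
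\begin{enumerate}
\item[(a)] If $\Gamma_s\vdash_d\bot$ then $d\ge\eta s$.
\item[(b)] A tree with empty root all of whose leaves derive $\neg\psi_s$ has depth at least $\log(\eta s)$. If its hypotheses lie in $S(\psi_s)$, it has depth at least $\eta s$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take for $\Gamma_s$ the clauses just described, with $m$ a sufficiently small constant multiple of $s$.

(a) Each member of $S(\Gamma_s)$ has at most three variables. Given a tree witnessing $\Gamma_s\vdash_d\bot$, replace each branching by queries to the variables of its hypothesis. We get a decision tree of depth at most $3d$. Each of its leaves is a set $\rho$ of literals, which assigns all variables of the hypotheses along one branch of the original tree and satisfies that branch.

Fix $\rho$. Call a signed sentence \emph{secured} if it follows classically from clauses on its own variables which have resolution derivations of width at most $3$ from $\Gamma_s\cup\rho$. The members of $\Gamma_s$ and the signed hypotheses of the branch are secured. A rule of $\sigma\in S(\Gamma_s)$ involves only the variables of $\sigma$. Resolution with weakening derives every clause on these variables that is implied by given clauses on them. So the rules preserve being secured. By Lemma~\ref{lem:closure} some sentence is secured with both signs, and hence $\Gamma_s\cup\rho$ has a refutation of width at most $3$.

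Restrict this refutation by $\rho$ and add the negations of the literals of $\rho$ to every line. This derives the clause negating $\rho$ from $\Gamma_s$ in width at most $3d+3$. Resolving these clauses along the decision tree refutes $\Gamma_s$ in the same width. So $3d+3=\Omega(s)$.

(b) Let the tree have depth $k$ and add $\Gamma_s$ to its root. Since $\Gamma_s\vdash_0\psi_s$, all leaves now derive $\bot$. Theorem~\ref{thm:elim} and (a) give $2^k-1\ge\eta s$. If the hypotheses lie in $S(\psi_s)$, those outside $S(\Gamma_s)$ are conjunctions of clauses, which $\Gamma_s$ derives. Replace each branching on one of them by its positive subtree and apply (a).
\end{proof}

By (b), Theorem~\ref{thm:log} is optimal up to an additive constant. For $s=2^{k-2}$ we have $\Gamma_s\vdash^*_k\bot$, so by (a) the bound $2^k-1$ is optimal up to a constant factor.

\section{Approximating coherent assessments}\label{sec:prob}

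We now put masses on the leaves. Unless a root is mentioned, trees in this section have empty root. Following \cite{BH22}, a \emph{mass function} on a tree is a probability distribution on its $0$-consistent leaves. It determines $B(\f)$, the mass of the leaves which derive $\f$, and $\Pl(\f)=1-B(\neg\f)$. A probability function $P$ induces a mass function on every tree, and for this one $B\le P\le\Pl$.

\begin{definition}\label{def:coh}
An \emph{agenda} is a finite set $\Phi$ of sentences, and an \emph{assessment} is a map $x\colon\Phi\to[0,1]$.
\begin{itemize}
\item A tree \emph{admits} $x$ if it has a mass function with $B(\f)\le x(\f)\le\Pl(\f)$ for all $\f\in\Phi$.
\item $x$ is \emph{$k$-coherent} if every tree of depth at most $k$ admits it.
\item The \emph{coherent fraction} $\cf(x)$ is the largest $c\in[0,1]$ for which some probability function $P$ satisfies
\[cP(\f)\le x(\f)\le1-cP(\neg\f)\qquad\text{for all }\f\in\Phi.\]
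\end{itemize}
\end{definition}

So $\cf(x)\ge c$ says that $x=cP+(1-c)y$ for a probability $P$ and some assessment $y$. In particular $\cf(x)=1$ exactly when $x$ extends to a probability. In the terms of \cite{Sh76}, $x$ lies between the belief and the plausibility obtained by discounting $P$ at rate $1-c$. The noncontextual fraction of \cite{ABM17} is defined in the same way.

Both notions have a betting interpretation, by the usual duality. A \emph{book} $w$ puts a nonnegative stake on each signed sentence from $\Phi$, with a positive stake on at most one sign of each sentence. Its price is
\[w\cdot x=\sum_{\f\in\Phi}\bigl(w(\f,1)\,x(\f)+w(\f,0)\,(1-x(\f))\bigr).\]
For a set $A$ of signed sentences, $w(A)$ is the total stake on it. For a leaf $\alpha$, $w(\alpha)$ is the total stake on the signed sentences it derives. For a valuation $v$, $w(v)$ is the total stake on those it satisfies.

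\begin{lemma}\label{lem:book}
\leavevmode
\begin{enumerate}
\item[(a)] A tree fails to admit $x$ if and only if some book has $w(\alpha)>w\cdot x$ at every $0$-consistent leaf $\alpha$.
\item[(b)] If $\cf(x)<c\le1$, some book has $c\,w(v)>w\cdot x$ for every valuation $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
View $x$ as a vector indexed by signed sentences, with entries $x(\f)$ and $1-x(\f)$. Represent each $0$-consistent leaf by the indicator vector of what it derives. The tree admits $x$ exactly when the convex hull of these vectors meets $\{z\mid z\le x\}$. The two sets are disjoint exactly when a linear functional $w$ separates them strictly, and such a functional is nonnegative because the second set is unbounded below. Lowering both stakes on a sentence by their minimum $\mu$ lowers the price by $\mu$ and each payoff by at most $\mu$. So $w$ may be taken to be a book. This proves (a). For (b) use instead the indicator vectors of valuations, multiplied by $c$.
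\end{proof}

The next step turns any exhaustive list of alternatives into a shallow tree. The alternatives may overlap, and their exhaustiveness may be hard to prove. A \emph{deep contradiction} is a node which is $0$-consistent but classically inconsistent. The mass sequences of \cite{BH22} exclude these, so we arrange for none to occur.

\begin{proposition}\label{prop:realise}
Suppose $\vdash\theta_1\vee\dots\vee\theta_M$, and let $r=|S(\{\theta_1,\dots,\theta_M\})|+M$. There is a tree of depth at most $\lceil\log r\rceil+3$ in which every leaf derives some $\theta_j$ and no node is a deep contradiction.
\end{proposition}
\begin{proof}
After discarding redundant sentences, each $\theta_j$ is the only true one under some valuation. Let $\tau$ be their disjunction, bracketed in a balanced way, and let $d=\lceil\log r\rceil+2$. We first describe two complete trees of depth $d$. Their hypotheses are written $\beta^-_\pi$ and $\beta^+_\pi$, where the binary string $\pi$ is the address of the node.

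The first is rooted in $\{\neg\tau\}$, and all its leaves derive $\bot$. It is given by Theorem~\ref{thm:log}, since $|S(\tau)|\le r$, with short branches prolonged arbitrarily.

The second is rooted in $\{\tau\}$ and descends through $\tau$. Having derived the disjunction $\tau'\vee\tau''$ of a block of the $\theta_j$, it branches on $\tau'$, so that the children derive $\tau'$ and $\tau''$ respectively. A single $\theta_j$ is reached within $\lceil\log M\rceil$ steps, and we prolong the branch with fresh variables. A valuation making only $\theta_j$ true follows the path to $\theta_j$. So every node of this tree is classically consistent.

The required tree has empty root and the hypothesis
\[\beta_\pi=(\tau\wedge\beta_\pi^+)\vee(\neg\tau\wedge\beta_\pi^-)\]
at each address $\pi$ of length less than $d$. At depth $d$ it branches on $\tau$. By Table~\ref{tab:rules}, for $b\in\{0,1\}$,
\[\tau,\ \beta_\pi^b\vdash_0(\beta_\pi^+)^b\qquad\text{and}\qquad\neg\tau,\ \beta_\pi^b\vdash_0(\beta_\pi^-)^b .\]
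Hence each leaf ending in $\neg\tau$ derives $\bot$, and each leaf ending in $\tau$ derives some $\theta_j$. As $\tau$ is a tautology, $\beta_\pi$ is classically equivalent to $\beta_\pi^+$. So all nodes other than the leaves ending in $\neg\tau$ are classically consistent.
\end{proof}

Call a set of signed sentences from $\Phi$ a \emph{case}. A family of cases is \emph{exhaustive} if every valuation satisfies all members of some case in it. For $\cf(x)<1$, let $M(x)$ be the least size of an exhaustive family for which some book has $w(A)>w\cdot x$ in every case $A$. This number is defined without any reference to derivations.

\begin{corollary}\label{cor:instance}
Let $\Phi$ have $n\ge1$ sentences and $s$ subsentences.
\begin{enumerate}
\item[(a)] For every exhaustive family of $M$ cases there is a tree of depth at most $\lceil\log(s+2nM)\rceil+3$, without deep contradictions, in which each leaf derives all members of some case.
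\item[(b)] If $\cf(x)<1$, the least $k$ such that $x$ is not $k$-coherent satisfies
\[\log M(x)\le k\le\lceil\log(s+2nM(x))\rceil+3 .\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Discard cases containing both signs of a sentence. If some case is empty, the one-node tree will do. Otherwise apply Proposition~\ref{prop:realise} to the conjunctions of the cases. Here $r\le s+n+(n-1)M+M\le s+2nM$.

(b) The upper bound follows from (a) and Lemma~\ref{lem:book}(a). The lower bound follows from the same lemma, since the sets of signed sentences derived at the $0$-consistent leaves of a tree form an exhaustive family.
\end{proof}

It remains to count cases. For $0<c\le1$ put
\[q(c)=c\,(1-c)^{(1-c)/c},\qquad Z(c)=\log(1+q(c)),\]
with $0^0=1$. If $h$ is the binary entropy, then $q(c)=2^{-h(c)/c}$. So $q$ and $Z$ are continuous, and they are increasing because $h$ is concave. We have $Z(1)=1$ and $Z(1/2)=\log(5/4)$, while $Z(c)/c$ tends to $(\log e)/e\approx0.53$ as $c\to0$.

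The following lemma is the counterpart for subsets of the weighted covering families of \cite{EKMNS23}. We prove it with a polynomial overhead which is uniform in $c$.

\begin{lemma}\label{lem:cover}
Let $w$ give nonnegative weights to the elements of an $n$-element set, and let $0<c\le1$. There is a family $\A$ of at most $(n+1)^5\,2^{nZ(c)}$ subsets such that every subset $\Omega$ includes some $A\in\A$ with $w(A)\ge c\,w(\Omega)$.
\end{lemma}
\begin{proof}
Write $q=q(c)$ and $Y=2^{nZ(c)}=(1+q)^n$. Fix $1\le t\le n$ and let $a=\lceil ct\rceil$ and $a'=\lfloor ct\rfloor$. The binomial theorem gives $\binom n{a'}q^{a'}\le Y$. Also $\binom t{a'}q^{a'}\ge1/(t+1)$. This is clear for $a'=0$. Otherwise it follows from $q^{a'}\ge q(a'/t)^{a'}=2^{-th(a'/t)}$ and the standard estimate $\binom t{a'}\ge2^{th(a'/t)}/(t+1)$. Passing from $a'$ to $a$ multiplies the ratio of the two binomial coefficients by at most $n$. So
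\[\binom na\Big/\binom ta\le n(n+1)Y .\]

Let $|\Omega|=t$ and arrange $\Omega$ at random on a circle. The $t$ arcs of length $a$ have average weight $(a/t)\,w(\Omega)$, so one of them has weight at least $c\,w(\Omega)$. Each arc is a uniformly random $a$-subset of $\Omega$. Hence at least a fraction $1/t$ of these subsets are that heavy. A uniformly random $a$-subset of the whole set therefore serves $\Omega$ with probability at least $p=1/(n^2(n+1)Y)$.

With $\lceil n/p\rceil$ independent samples, $\Omega$ is left unserved with probability at most $e^{-n}<2^{-n}$. So some choice of samples serves all $\Omega$ of size $t$. Collect these choices for all $t$ and add the empty set. The total is at most $1+n\lceil n^3(n+1)Y\rceil\le(n+1)^5Y$.
\end{proof}

The matching lower bound comes from assessments like Ben's. It has to hold against all books, including those with very unequal stakes.

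\begin{lemma}\label{lem:urns}
Let $N\ge1$, $0<c<1$ and $0\le k\le NZ(c)-\log(N+1)$. There is $t\in\{1,\dots,N\}$ with the following property. If $\chi$ is true exactly when at least $t$ of the variables $p_1,\dots,p_N$ are, then the assessment
\[x(\chi)=1,\qquad x(p_1)=\dots=x(p_N)=ct/N\]
is $k$-coherent and has $\cf(x)\le c$.
\end{lemma}
\begin{proof}
Let $r=(1-c)^{1/c}$, so that $0<r<1$ and $r^{1-c}-r=q(c)$. The numbers
\[H_t=\binom Nt r^{(1-c)t}(1-r)^{N-t},\qquad 0\le t\le N,\]
sum to $(1+q(c))^N$. Choose $t$ maximising $H_t$. Then $H_t\ge2^k\ge1>H_0$, so $t\ge1$.

Suppose $P$ witnesses $\cf(x)>0$. Then $P(\neg\chi)=0$, so $\sum_iP(p_i)\ge t$. Summing $\cf(x)P(p_i)\le ct/N$ over $i$ gives $\cf(x)\le c$.

Now suppose that a tree of depth at most $k$ does not admit $x$, and take a book $w$ as in Lemma~\ref{lem:book}(a). Put $w_i=w(p_i,1)$ and $W=\sum_iw_i$. Call a valuation \emph{good} if it satisfies $\chi$ and every $p_i$ with $w_i=0$. Good valuations exist. Let $\alpha$ be the leaf of one of them, and let $A=\{i\mid\alpha\vdash_0p_i\}$. By soundness, $\alpha$ derives neither $\neg\chi$ nor any $\neg p_i$ which carries a positive stake. Hence
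\[w(\chi,1)+\sum_{i\in A}w_i\ \ge\ w(\alpha)\ >\ w\cdot x\ \ge\ w(\chi,1)+\frac{ct}N\,W .\]
So $W>0$ and $\sum_{i\in A}Nw_i/W>ct$.

Choose a random valuation by making each $p_i$ true independently with probability $r_i=r^{Nw_i/W}$, and all other variables false. By the last inequality, a leaf satisfied by some good valuation has probability at most $\prod_{i\in A}r_i<r^{ct}$. Since $r_i=1$ when $w_i=0$, the random valuation is good whenever it satisfies $\chi$. There are at most $2^k$ leaves, so
\begin{equation}\label{eq:upper}
\Pr(\chi)<2^kr^{ct}.
\end{equation}

On the other hand the $r_i$ have geometric mean $r$, and $\Pr(\chi)$ does not increase if they are all replaced by $r$. This comparison is known (see e.g.\ \cite{BSC02}), and the proof is short. If $r_i<r<r_j$, replace this pair by $r$ and $r_ir_j/r$, both of which lie between $r_i$ and $r_j$. The product is unchanged and the sum drops by $(r-r_i)(r_j-r)/r$. So the probability of $p_i\wedge p_j$ is unchanged and that of $p_i\vee p_j$ drops. Conditioning on the other variables, we see that $\Pr(\chi)$ does not increase. After at most $N$ such steps all parameters equal $r$. Therefore
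\[\Pr(\chi)\ge\binom Nt r^t(1-r)^{N-t}=H_t\,r^{ct}\ge2^kr^{ct},\]
which contradicts \eqref{eq:upper}.
\end{proof}

For $c=1/2$ the numbers $H_t$ are proportional to the binomial distribution with parameter $2/5$. So $t=2N/5$ when $5$ divides $N$, which proves the claim about Ben in Example~\ref{ex:two}.

We are ready for the main result of this section. Let $D(n,s,c)$ be the least $k$ such that, on every agenda with at most $n$ sentences and at most $s$ subsentences, every $k$-coherent assessment has coherent fraction at least $c$.

\begin{theorem}\label{thm:rate}
There is an absolute constant $C$ such that for all $n\ge2$, $s\ge Cn$ and $0<c\le1$,
\begin{align*}
D(n,s,c)&\ge\max\{\log s-C,\ nZ(c)-\log n-1\},\\
D(n,s,c)&\le\max\{\log s,\ nZ(c)+6\log(n+1)\}+6 .
\end{align*}
The same bounds hold if only trees without deep contradictions are allowed.
\end{theorem}
\begin{proof}
For the upper bound let $\cf(x)<c$ and take a book $w$ as in Lemma~\ref{lem:book}(b). Choose one sign of each agenda sentence, so as to include all positive stakes, and apply Lemma~\ref{lem:cover} to these signed sentences. Keep the sets $A\in\A$ with $w(A)>w\cdot x$. They form an exhaustive family, because every valuation $v$ satisfies some $A\in\A$ with $w(A)\ge c\,w(v)>w\cdot x$. By Corollary~\ref{cor:instance}(a) and Lemma~\ref{lem:book}(a), some tree without deep contradictions fails to admit $x$ and has depth at most
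\[\bigl\lceil\log\bigl(s+2(n+1)^6\,2^{nZ(c)}\bigr)\bigr\rceil+3 .\]
This is within the stated bound.

For the first lower bound take the agenda $\{\psi_s\}$ of Proposition~\ref{prop:tight}, with $x(\psi_s)=1$. Then $\cf(x)=0$. Every tree of depth less than $\log(\eta s)$ has a leaf which does not derive $\neg\psi_s$. That leaf is $0$-consistent, and giving it mass $1$ shows that the tree admits $x$.

For the second take $N=n-1$ and $0<c'<c$. Threshold functions of $N$ variables have circuits with $O(N)$ gates \cite[Chapter 3]{We87}. Unfolding such a circuit gives a sentence $\chi$ with $O(N)$ distinct subsentences. So the agenda of Lemma~\ref{lem:urns} is allowed when $C$ is large enough, and that lemma gives $D(n,s,c)>(n-1)Z(c')-\log n$. Let $c'$ tend to $c$ and use $Z(c)\le1$.

Allowing fewer trees only makes more assessments $k$-coherent, so the lower bounds persist under the restriction.
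\end{proof}

Thus nothing is guaranteed below depth $\log s-C$. Once $k$ exceeds $\log s+6$, the guarantee no longer depends on $s$, and it is governed by the equation $Z(c)=k/n$ up to logarithmic terms in $k$. With subsentences as the only hypotheses, by contrast, Proposition~\ref{prop:tight}(b) shows that nothing is guaranteed below depth $\eta s$, even for $n=1$.

The same law holds for the inference problem studied by Adams \cite{Ad75} and Hailperin \cite{Ha96}. We are given premises $\f_i$, numbers $\delta_i\in[0,1]$ and a conclusion $\f$. The largest possible uncertainty of the conclusion is
\[U=\max\{1-P(\f)\mid P(\f_i)\ge1-\delta_i\text{ for all }i\}.\]
As in \cite[Section 4]{BH22}, a tree $T$ gives the estimate
\[U_T=\max\{1-B(\f)\mid\Pl(\f_i)\ge1-\delta_i\text{ for all }i\}\ \ge\ U,\]
where the maximum is over its mass functions.

\begin{corollary}\label{cor:inference}
Consider the problems with jointly consistent premises, at most $n$ sentences in all, and at most $s$ subsentences. For $n,s,c$ as in Theorem~\ref{thm:rate}, the least $k$ such that each of them has a tree of depth at most $k$ with $U_T\le U/c$ obeys the bounds of that theorem, with a possibly larger $C$.
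\end{corollary}
\begin{proof}
For the upper bound we may assume $U<1$. Linear programming duality gives $\lambda_0$ and $\lambda_i\ge0$ with
\[\lambda_0+\sum_i\lambda_i\delta_i=U,\qquad \lambda_0+\sum_{i:\,v(\f_i)=0}\lambda_i\ge1-v(\f)\quad\text{for all }v .\]
A valuation satisfying all premises shows that $\lambda_0\ge0$, and $\lambda_0\le U<1$. Apply Lemma~\ref{lem:cover} to the weights $\lambda_i$ of the premises. Take the case $\{(\f,1)\}$, together with the cases $\{(\f_i,0)\mid i\in A\}$ for those $A\in\A$ of weight at least $c(1-\lambda_0)$. This family is exhaustive and has at most $(n+1)^52^{nZ(c)}$ members. On the tree given by Corollary~\ref{cor:instance}(a), every mass function meeting the constraints has
\[c(1-\lambda_0)(1-B(\f))\le\sum_i\lambda_iB(\neg\f_i)\le U-\lambda_0\le(1-\lambda_0)U .\]
So $U_T\le U/c$.

For the first lower bound take no premises and the conclusion $\neg\psi_{s-1}$. Then $U=0$, while $U_T=1$ below depth $\log(\eta(s-1))$. For the second apply Lemma~\ref{lem:urns} with $N=n-1$ and $c'<c$. Take the premises $\neg p_i$ with $\delta_i=c't/N$, and the conclusion $\neg\chi$. Markov's inequality gives $U\le c'$. Every tree admitting the assessment of that lemma has $U_T=1>U/c$. We conclude as before.
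\end{proof}

\section{Why every fixed depth is tractable}\label{sec:complex}

We return to the general setting of \cite[Section 4]{BH22}. The input consists of a support $\init$, a sentence $\f$ and constraints
\begin{equation}\label{eq:constraints}
a_{i0}+\sum_ja_{ij}P(\f_j)\le b_{i0}+\sum_jb_{ij}P(\f_j),\qquad a_{ij},b_{ij}\in\mathbb N .
\end{equation}
The support is a finite set of sentences, or else a single empty root, which every valuation satisfies. Let $I$ be the set of values $P(\f)$, as $P$ ranges over the probabilities which satisfy \eqref{eq:constraints} and give the disjunction of the support probability $1$.

A \emph{forest} $F$ has one tree rooted in each member of $\init$. A mass function on $F$ is a probability distribution on all its $0$-consistent leaves. It \emph{solves} \eqref{eq:constraints} if the inequalities hold with $B$ on the left and $\Pl$ on the right. Let
\[I(F)=[\,\min B(\f),\ \max\Pl(\f)\,],\]
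where the extrema are taken over solutions, and $I(F)=\emptyset$ if there are none. In \cite{BH22} these linear programs are solved for each uniform analytic forest in turn. The next theorem shows that a single program does at least as well as all forests together.

\begin{theorem}\label{thm:lp}
Given $k$ and an input of length $L$, one can compute in time $L^{O(2^k)}$ a possibly empty interval $J_k$ such that
\begin{equation}\label{eq:sandwich}
I\subseteq J_k\subseteq I(F)\qquad\text{for every forest $F$ of depth at most $k$.}
\end{equation}
Moreover $J_k=I$ as soon as $2^k$ exceeds the number of subsentences of the input.
\end{theorem}
\begin{proof}
Let $S$ be the set of subsentences of the input and $K=2^k$. Take an unknown $y(\gamma,\rho)\ge0$ for each $\gamma\in\init$ and each set $\rho$ of at most $K$ signed sentences from $S$. Impose
\begin{align}
\textstyle\sum_\gamma y(\gamma,\emptyset)&=1,\label{eq:lp1}\\
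y(\gamma,\rho)&=y(\gamma,\rho\cup\{(\sigma,0)\})+y(\gamma,\rho\cup\{(\sigma,1)\})&&(|\rho|<K,\ \sigma\in S),\label{eq:lp2}\\
y(\gamma,\rho)&=0&&(\gamma,\rho\vdash_0\bot).\label{eq:lp3}
\end{align}
Put $x(\sigma)=\sum_\gamma y(\gamma,\{(\sigma,1)\})$ and require that $x$ satisfy \eqref{eq:constraints} in place of $P$. Let $J_k$ be the set of feasible values of $x(\f)$. The program has size $L^{O(K)}$, and Lemma~\ref{lem:closure} decides the side condition of \eqref{eq:lp3} in polynomial time. So the endpoints of $J_k$ can be found in time $L^{O(K)}$.

To see that $I\subseteq J_k$, view $P$ as a distribution on valuations of the input variables. Assign each valuation of positive probability to one root which it satisfies. Let $y(\gamma,\rho)$ be the probability of being assigned to $\gamma$ and satisfying $\rho$. This is feasible, and $x=P$ on $S$.

Now let $y$ be feasible and let $F$ have depth at most $k$. Applying Theorem~\ref{thm:elim} to each tree gives a forest $F'$ of depth at most $K-1$ with hypotheses in $S$. Give the leaf of $F'$ with root $\gamma$ and signed hypotheses $\rho$ the mass $y(\gamma,\rho)$. By \eqref{eq:lp1}--\eqref{eq:lp3} this is a mass function. Let $B'$ be its belief.

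Fix $\sigma\in S$ and a sign $b$. Internal nodes of $F'$ carry at most $K-2$ signed hypotheses. So we may apply \eqref{eq:lp2} down the tree of $\gamma$ with $(\sigma,b)$ added, to get
\[y(\gamma,\{(\sigma,b)\})=\sum_{\text{leaves }\rho}y(\gamma,\rho\cup\{(\sigma,b)\}).\]
If a leaf derives $\sigma^b$, its term equals $y(\gamma,\rho)$, by \eqref{eq:lp2} and \eqref{eq:lp3}. Summing over $\gamma$ we obtain
\begin{equation}\label{eq:below}
B'(\sigma)\le x(\sigma),\qquad B'(\neg\sigma)\le1-x(\sigma).
\end{equation}

Move the mass of each $0$-consistent leaf of $F'$ to a $0$-consistent leaf of $F$ related to it by \eqref{eq:refine}. This gives a mass function on $F$, and it does not increase the belief in any $\sigma^b$ with $\sigma\in S$. Hence $B\le x\le\Pl$ on $S$. The coefficients of \eqref{eq:constraints} are nonnegative, so this mass function is a solution, and $x(\f)\in I(F)$.

Finally suppose $K>|S|$. Then \eqref{eq:below} also holds for the forest which branches on all of $S$. Each of its $0$-consistent leaves is the restriction to $S$ of a valuation satisfying its root. So $B'$ agrees on $S$ with a probability concentrated on the support, and \eqref{eq:below} forces $x=B'$ on $S$. Thus $J_k\subseteq I$.
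\end{proof}

In particular, if $J_k$ is empty then no probability concentrated on the support satisfies the constraints. If it is not, every forest of depth at most $k$ has a solution. The running time has the same form as that of the search through uniform analytic forests in \cite{BH22}.

The doubly exponential dependence on $k$ is explained by Theorem~\ref{thm:log}. The Exponential Time Hypothesis (ETH) implies that satisfiability of $3$-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ \cite{IPZ01}.

\begin{theorem}\label{thm:eth}
Under ETH, no algorithm computes an interval satisfying \eqref{eq:sandwich} in time $2^{o(2^k)}L^{O(1)}$.
\end{theorem}
\begin{proof}
Let $\f$ be a $3$-CNF formula with $m$ clauses. Take the empty root, no constraints, and $k=\lceil\log|S(\neg\f)|\rceil+3$, so that $2^k=O(m)$. If $\f$ is satisfiable then $1\in I$. If it is not, Theorem~\ref{thm:log} gives a tree $F$ of depth at most $k$ all of whose leaves derive $\neg\f$, and $I(F)=\{0\}$. So the computed interval contains $1$ exactly when $\f$ is satisfiable, and the algorithm would decide this in time $2^{o(m)}$.
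\end{proof}

\section{Conclusions}\label{sec:conclusion}

When hypotheses are arbitrary, as the definition of depth-bounded Belief functions allows, we have found that
\begin{itemize}
\item[i)] classical logic is reached at logarithmic depth;
\item[ii)] probabilistic coherence is reached gradually, at a worst-case rate given by an explicit function of the depth per assessed sentence;
\item[iii)] everything that a fixed depth can establish about the bounds on a probability can be established soundly in polynomial time.
\end{itemize}
Restricting hypotheses to subsentences is therefore not needed for tractability, but it changes the scale on which depth is measured by an exponential. For the same reason, logarithmic depth should not be mistaken for low effort, as Remark~\ref{rem:long} and Theorem~\ref{thm:eth} make clear.

Two questions remain. We have placed $\vdash^*_k$ between the tractable relations $\vdash_k$ and $\vdash_{2^k-1}$, which shows that $\vdash^*_1$ equals $\vdash_1$. We do not know whether $\vdash^*_k$ itself is decidable in polynomial time for every fixed $k$, or decidable at all. It would also be useful to know how the rate in Theorem~\ref{thm:rate} changes when the length of hypotheses is bounded along with their depth.

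\end{document}
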